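\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Hidden Units Saturate: Gate Locality and the Approximate Universality of IQP Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With enough hidden units, Boltzmann machines approximate every distribution using only two-body interactions. Parameterized instantaneous quantum polynomial (IQP) circuits with hidden qubits are also universal, but the known constructions use very large gates. We show that hidden qubits cannot make up for small gates, because their benefit saturates. Every IQP circuit with $n$ visible and arbitrarily many hidden qubits is reproduced, to total variation distance $\varepsilon$, by one with $\lceil 8n^2/\varepsilon^2\rceil$ hidden qubits, no more gates and no larger gates. With the same method we prove that approximate universality, at any fixed error below $1$, takes gates on $\Theta(n)$ qubits. If gates act on at most $n/10$ qubits, the worst-case error is $1-2^{-\Omega(n)}$ for any number of hidden qubits. Finally, we show that the obstruction comes from the lack of biases. If the hidden qubits may start in any product state, which preserves classical trainability, the locality needed for error $\varepsilon$ drops to $\Theta(\log(1/\varepsilon))$ for all large $n$.
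\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Quantum circuit Born machines built from parameterized IQP circuits (IQP-QCBMs) can be trained on a classical computer at the scale of a thousand qubits~\cite{recio}. The basic model is not universal. Kurkin, Shen, Pielawa, Wang and Dunjko showed that it becomes universal on $n$ bits once $n+1$ hidden qubits are added and traced out~\cite{note,kernel}, and they drew an analogy with Boltzmann machines.

The universality of Boltzmann machines is a stronger statement in one respect. A restricted Boltzmann machine (RBM) keeps its interactions two-body and pays only in hidden units: $K+1$ of them suffice to approximate any distribution with $K$ outcomes arbitrarily well~\cite{leroux}. The construction of Ref.~\cite{note} instead allows gates on all $2n+1$ qubits, whereas trained models use small gates, for example on at most six qubits in Ref.~\cite{kernel}. So it is natural to ask whether small gates and many hidden qubits can approximate every distribution. The closest earlier result is that of Bak\'o et al.~\cite{bako}, who showed that one- and two-qubit gates are not universal with any number of hidden qubits.

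In this paper we answer the question for every fixed error, up to a constant factor in the gate size. Call a circuit $k$-local if each gate acts on at most $k$ qubits, with no geometric constraint. We prove the following.
\begin{enumerate}
\item At every locality, $O(n^2/\varepsilon^2)$ hidden qubits are as good as arbitrarily many, up to error $\varepsilon$ (Theorem~\ref{thm:saturation}).
\item For every fixed error below $1$, the locality needed to approximate all distributions lies between $n/10$ and $n/2+O(\sqrt n)$. The largest random data sets that $k$-local circuits can fit have size $2^{\Theta(k)}$, however many qubits are used (Theorem~\ref{thm:linear}).
\item A single one-hot encoded variable with $n$ values already needs locality $\Theta(\log n)$ (Theorem~\ref{thm:onehot}).
\item With biased hidden qubits, locality $O(\log(1/\varepsilon))$ suffices for every $n$, and this is optimal (Theorem~\ref{thm:biased}).
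\end{enumerate}

Our lower bounds for the standard model follow the plan that Chattopadhyay, Goodman and Gurumukhani used for polynomial sources over $\mathbb F_2$: first reduce the number of inputs, then count~\cite{cgg}. Refs.~\cite{bkmo,ks,zhong} give later sampling lower bounds for such sources. That input reduction substitutes parities for variables. With real angles this would enlarge the gates, so we only identify variables with each other. Random identifications were analyzed through hypercontractivity by Amireddy et al.~\cite{abpss}, for local correction of codes. We need a version of their sampling estimate that has small relative error on exponentially rare events.

Section~\ref{s:prelims} fixes the model and the standard tools, Section~\ref{s:results} contains the statements and proofs, and Section~\ref{s:discussion} discusses what they mean for generative modeling.

\section{Preliminaries}\label{s:prelims}

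All polynomials in bits are multilinear. We write $\delta$ for total variation distance, and call a distribution $K$-sparse if it has at most $K$ outcomes of nonzero probability. Expectations over bitstrings are uniform unless stated otherwise.

\begin{definition}[$k$-local IQP circuit with hidden units]
Take $m$ hidden and $n$ visible qubits, with computational basis $|z\rangle|y\rangle$. Prepare every qubit in $|+\rangle$ and apply gates $\exp(i\theta_S\prod_{j\in S}Z_j)$ with $|S|\le k$. Then apply Hadamard gates and measure the visible qubits. We denote the set of output distributions by $\Q_n(k,m)$, and put $\Q_n(k)=\bigcup_m\Q_n(k,m)$.
\end{definition}

The gates multiply $|z\rangle|y\rangle$ by $e^{iP(z,y)}$, where the \emph{phase polynomial} $P$ can be any real polynomial of degree at most $k$. Tracing out the hidden qubits gives~\cite[Lemma 2]{note}
\begin{equation}\label{eq:mixture}
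q(x)=\E_z\,q_z(x),\qquad q_z(x)=\big|\E_y\,e^{iP(z,y)}(-1)^{x\cdot y}\big|^2 .
\end{equation}
In particular, let $h_1,\dots,h_n$ be polynomials in $z$ of degree at most $d$ with integer coefficients. Then
\begin{equation}\label{eq:classical}
P(z,y)=\pi\sum_j h_j(z)\,y_j
\end{equation}
defines a $(d+1)$-local circuit whose output is distributed as $(h_1(z),\dots,h_n(z))$ modulo $2$.

\begin{definition}[Biased hidden units]
In a circuit with biased hidden units, hidden qubit $i$ is prepared in $\sqrt{1-\beta_i}\,|0\rangle+\sqrt{\beta_i}\,|1\rangle$, where $\beta_i\in[0,1]$ is a parameter. The rest of the circuit is unchanged.
\end{definition}

Equations~\eqref{eq:mixture} and~\eqref{eq:classical} apply to biased circuits as well, with independent bits $z_i$ of mean $\beta_i$. In both models, Parseval's identity gives
\begin{equation}\label{eq:correlator}
\sum_x q(x)(-1)^{a\cdot x}=\E_{z,y}\cos\big(P(z,y\oplus a)-P(z,y)\big).
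\end{equation}
Classical training rests on Monte Carlo estimation of this expression~\cite{recio}, so it is available with biases too.

\begin{definition}[Locality of approximate universality]
Let $\kappa(n,\varepsilon)$ be the least $k$ such that every distribution on $\{0,1\}^n$ is within distance $\varepsilon$ of a member of $\Q_n(k)$. Let $\kappa_{\rm b}(n,\varepsilon)$ be the same quantity for circuits with biased hidden units.
\end{definition}

We use three standard forms of hypercontractivity~\cite[Chapter 9]{odonnell}. Let $g$ be a real function on the uniform cube, and let $W_j$ be the sum of its squared Fourier coefficients of degree $j$. Let $R$ be a real polynomial of degree at most $k$. Then
\begin{equation}\label{eq:hyper}
\sum_j W_jt^j\le\|g\|_{1+t}^2\quad(0\le t\le1),\qquad
\E R^4\le 9^k\|R\|_2^4,\qquad
\|R\|_2\le e^k\|R\|_1 .
\end{equation}
We also use the Schwartz--Zippel bound. Suppose that bits are independent and that each takes each value with probability at least $\alpha$. Then a nonzero polynomial of degree at most $k$, with coefficients in any abelian group, is nonzero with probability at least $\alpha^k$. This follows by fixing all variables outside a maximal monomial.

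\section{Results}\label{s:results}

\subsection{Saturation of hidden units}

A \emph{merging} of $m$ bits into $r$ bits is given by a map $\sigma:[m]\to[r]$ and a string $b\in\{0,1\}^m$. It sends $w\in\{0,1\}^r$ to the string $z(w)$ with
\[
z(w)_i=b_i\oplus w_{\sigma(i)} .
\]
Under this substitution, a product of Pauli $Z$ operators becomes, up to sign, a product of at most as many. Hence $P(z(w),y)$ defines a circuit with $r$ hidden qubits, no more gates and no larger gates. Its output distribution is $q'=\E_w\,q_{z(w)}$.

In a \emph{random} merging, $\sigma$ and $b$ are uniform and independent. For a function $g$ on $\{0,1\}^m$ we write $\bar g=\E_w\,g(z(w))$, which is a random variable depending on the merging.

\begin{lemma}\label{lem:variance}
Let $g:\{0,1\}^m\to[0,1]$ have mean $\mu$, and let $\Lambda\ge1$. For a random merging into $r$ bits, $\E\bar g=\mu$ and
\[
\Var\bar g\le 4\mu\max\{\mu,e^{-\Lambda}\}\big(e^{2\Lambda^2/r}-1\big).
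\]
\end{lemma}

\begin{proof}
Fix $w,w'$ and put $\rho=1-2|w\oplus w'|/r$. The string $z(w)$ is uniform and independent of $\sigma$, which gives $\E\bar g=\mu$. The string $z(w')$ is obtained from it by flipping each bit independently with probability $(1-\rho)/2$. Therefore
\[
\E\, g(z(w))g(z(w'))=\sum_jW_j\rho^j .
\]
For uniform $w,w'$, the number $\rho$ is an average of $r$ independent signs, so its odd moments vanish. Since $W_0=\mu^2$,
\[
\Var\bar g=\E\, V(|\rho|),\qquad V(t):=\sum_{j\ge2,\ j\text{ even}}W_jt^j .
\]
Put $\nu=\max\{\mu,e^{-\Lambda}\}$. By Eq.~\eqref{eq:hyper} and $0\le g\le1$, for $t\in[0,1]$ we have
\[
V(t)\le\mu^{2/(1+t)}\le\mu\,\nu^{(1-t)/(1+t)}\le\mu\,\nu^{1-2t}\le\mu\nu\,e^{2t\Lambda}.
\]
Let $s=t\Lambda$. If $s\ge1$, then $e^{2s}\le4(\cosh 2s-1)$. If $s\le1$, then $V(t)\le s^2V(1/\Lambda)\le e^2s^2\mu\nu$, and $e^2s^2\le4(\cosh2s-1)$. In both cases $V(t)\le4\mu\nu(\cosh(2t\Lambda)-1)$. The claim follows from
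\[
\E\cosh(2\Lambda\rho)=\cosh(2\Lambda/r)^r\le e^{2\Lambda^2/r}.\qedhere
\]
\end{proof}

\begin{theorem}[Saturation of hidden units]\label{thm:saturation}
Let $0<\varepsilon\le1$ and $r=\lceil8n^2/\varepsilon^2\rceil$. For every $k$ and every $q\in\Q_n(k)$ there is $q'\in\Q_n(k,r)$ with $\delta(q,q')\le\varepsilon$. A random merging of the hidden qubits achieves this error in expectation and does not increase the number of gates.
\end{theorem}

\begin{proof}
For each $x$, apply Lemma~\ref{lem:variance} to $g(z)=q_z(x)$ with $\Lambda=n$. Here $\mu=q(x)$ and $\bar g=q'(x)$. As $2n^2/r\le1$, we have $e^{2n^2/r}-1\le4n^2/r$. By the Cauchy--Schwarz inequality,
\[
\E\,\delta(q,q')\le\frac12\sum_x\sqrt{\Var q'(x)}
\le\frac{2n}{\sqrt r}\sum_x\sqrt{q(x)\,(q(x)+2^{-n})}
\le\frac{2\sqrt2\,n}{\sqrt r}\le\varepsilon .\qedhere
\]
\end{proof}

At constant locality and constant error, a circuit with exponentially many gates is therefore no more expressive than one of polynomial size. To count the remaining circuits, put $D(N,k)=\sum_{j\le k}\binom Nj$. Recall that $D(N,k)\le(eN/t)^t$ for every real $t>0$ with $k\le t\le N$.

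\begin{lemma}\label{lem:net}
Let $0<\eta\le1$ and $D=D(N,k)$. There is a set of at most $(5D/\eta)^D$ polynomials of degree at most $k$ in $N$ bits with the following property. For every polynomial $P$ of degree at most $k$, some $\tilde P$ in the set satisfies $|e^{iP}-e^{i\tilde P}|\le\eta$ everywhere. The corresponding output distributions are within distance $\eta$.
\end{lemma}

\begin{proof}
Round each of the $D$ angles $\theta_S$ to one of $\lceil\pi D/\eta\rceil$ equally spaced values modulo $2\pi$. Each angle moves by at most $\eta/D$. The two states then differ by at most $\eta$ in norm, which bounds their trace distance.
\end{proof}

\begin{corollary}[Sample complexity]\label{cor:learning}
Let $k\ge1$ and $0<\varepsilon\le1$. From $(2n/\varepsilon)^{O(k)}$ samples of an arbitrary distribution $p$, one can select $\hat q\in\Q_n(k)$ such that, with probability at least $2/3$,
\[
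\delta(p,\hat q)\le3\inf_{q\in\Q_n(k)}\delta(p,q)+\varepsilon .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:saturation} and Lemma~\ref{lem:net}, each used with error $\varepsilon/12$, give an $\varepsilon/6$-cover of $\Q_n(k)$ by $M$ of its members, where $\ln M\le(2n/\varepsilon)^{O(k)}$. Given $M$ candidates and $O(\varepsilon^{-2}\ln(2M))$ samples, the minimum distance estimator returns, with probability at least $2/3$, a candidate whose distance from $p$ is at most three times the smallest such distance plus $\varepsilon/2$~\cite[Chapter 6]{devroye}.
\end{proof}

\subsection{Approximate universality takes linear locality}

Counting circuits with $n^2$ hidden qubits would only give $\kappa(n,\varepsilon)=\Omega(n/\log n)$. For the linear bound we merge down to $O(n)$ hidden qubits. The output distribution may then change substantially. The next lemma shows that mass spread over many outcomes nevertheless stays spread.

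\begin{lemma}\label{lem:cap}
Let $K\ge3$ and $\tau=2K^{-1}\exp(2(\ln K)^2/r)$. If $g:\{0,1\}^m\to[0,1]$ has mean $\mu$, then a random merging into $r$ bits satisfies
\[
\E\min\{\bar g,\tau\}\ge\tfrac12\min\{\mu,1/K\}.
\]
\end{lemma}

\begin{proof}
After scaling $g$ down, we may assume $\mu\le1/K$. Lemma~\ref{lem:variance} with $\Lambda=\ln K$ gives $\E\bar g^2\le2\tau\mu$. Now take expectations in the inequality $\min\{\bar g,\tau\}\ge\bar g-\bar g^2/(4\tau)$.
\end{proof}

\begin{theorem}[Locality of approximate universality]\label{thm:linear}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $10\le\ell\le n$, and let $p$ be the empirical distribution of $K=\lfloor2^{0.98\ell}\rfloor$ independent uniform strings in $\{0,1\}^n$. With probability at least $1-e^{-\ell}$,
\[
\delta(p,q)\ge1-C\,2^{-\ell/50}\qquad\text{for all }q\in\Q_n(\lfloor\ell/10\rfloor).
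\]
\item[(b)] Let $0<\varepsilon<1$, $K\ge1$ and $m=\lceil\log_2(K/\varepsilon)\rceil$. Every $K$-sparse distribution is within distance $\varepsilon$ of a member of $\Q_n(k,m)$, for some $k\le m/2+\sqrt{(m/2)\ln(2/\varepsilon)}+2$.
\end{enumerate}
In particular, for every fixed $0<\varepsilon<1$ and all large $n$,
\[
n/10<\kappa(n,\varepsilon)\le n/2+O_\varepsilon(\sqrt n).
\]
\end{theorem}

\begin{proof}
(a) Discarding all but the first $\ell$ output bits does not increase $\delta$, and it turns the discarded qubits into hidden ones. So we may assume $n=\ell$. Call the samples $X_1,\dots,X_K$. Put $k=\lfloor\ell/10\rfloor$, $r=10\ell$ and $D=D(11\ell,k)$, and take $\tau$ from Lemma~\ref{lem:cap}.

Fix the samples and any $q\in\Q_\ell(k)$. Apply Lemma~\ref{lem:cap} to each function $z\mapsto q_z(X_i)$ and sum over $i$. Some merging does at least as well as the average, so some $q'\in\Q_\ell(k,r)$ satisfies
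\begin{equation}\label{eq:overlap}
1-\delta(p,q)=\sum_x\min\{p(x),q(x)\}\le\sum_{i=1}^K\min\{q(X_i),1/K\}\le2\sum_{i=1}^K\min\{q'(X_i),\tau\}.
\end{equation}

We now bound the last sum for all $q'\in\Q_\ell(k,r)$ at once. Lemma~\ref{lem:net} with $\eta=K^{-2}$ gives a cover of $\Q_\ell(k,r)$ of size $M$, where $\ln M=O(\ell D)$. The cover does not depend on the samples. Replacing $q'$ by its nearest element of the cover changes the sum by at most $1/K$.

For a fixed element $\tilde q$ of the cover, the variables $U_i=\min\{\tilde q(X_i)/\tau,1\}$ are independent, lie in $[0,1]$, and have mean at most $2^{-\ell}/\tau$. Since $e^{U_i}\le1+2U_i$, Markov's inequality gives
\[
\Pr\Big[\sum_iU_i\ge2K2^{-\ell}/\tau+s\Big]\le e^{-s}.
\]
Take $s=\ln M+\ell$ and use a union bound over the cover. With probability at least $1-e^{-\ell}$, Eq.~\eqref{eq:overlap} then yields, for every $q$,
\[
1-\delta(p,q)=O\big(K2^{-\ell}+\tau\ell D+1/K\big).
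\]
Finally, $\exp(2(\ln K)^2/r)\le2^{0.134\ell}$, so $\tau\le4\cdot2^{-0.846\ell}$. Also $D\le(110e)^{\ell/10}\le2^{0.823\ell}$. All three terms are thus $O(2^{-\ell/50})$.

(b) As in Ref.~\cite[Lemma 1]{note}, round the nonzero probabilities to multiples of $2^{-m}$. This gives a map $h:\{0,1\}^m\to\{0,1\}^n$ whose output on a uniform input is within $K2^{-m-1}\le\varepsilon/2$ of the target. Write each coordinate of $h$ as a polynomial with integer coefficients, and delete the monomials of degree above
\[
d=\Big\lceil m/2+\sqrt{(m/2)\ln(2/\varepsilon)}\Big\rceil .
\]
The values at strings of weight at most $d$ do not change. By Hoeffding's inequality, the other strings have total probability at most $\varepsilon/2$. Equation~\eqref{eq:classical} gives the required $(d+1)$-local circuit.

The final statement follows from (a) with $\ell=n$ and (b) with $K=2^n$.
\end{proof}

The theorem also bounds the size of the data sets that the model can memorize. For large $k$ and any $n\ge10k$, a $k$-local circuit can fit every data set of size $4^{(1-o(1))k}$. Almost every data set of size $\lfloor2^{9.8k}\rfloor$ is at distance $1-2^{-\Omega(k)}$ from all such circuits.

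Taking $\ell=\lfloor\log_2n\rfloor$ and using Ref.~\cite{leroux} gives a separation from Boltzmann machines. Some RBM with at most $n+1$ hidden units is at distance $1-O(n^{-1/50})$ from every IQP circuit of locality at most $\lfloor\log_2n\rfloor/10$, whatever its size.

\subsection{An explicit target}

The obstruction is not confined to random data. Let $e_j$ be the string whose only $1$ is in position $j$. The uniform distribution on $e_1,\dots,e_n$ is the one-hot encoding of a uniform categorical variable. To treat it, we need a version of the Friedgut--Kalai--Naor theorem~\cite{fkn} for phases.

\begin{lemma}\label{lem:fkn}
Let $f:\{0,1\}^n\to\mathbb C$ satisfy $|f|=1$, and put $a_j=\E_yf(y)(-1)^{y_j}$. If $W=\sum_j|a_j|^2\ge1-1/500$, then $|a_j|\ge1/2$ for some $j$.
\end{lemma}

\begin{proof}
Let $L=\sum_ja_j(-1)^{y_j}$ and $R=|L|^2-1$. Then
\[
\|R\|_1\le\|L-f\|_2\,\big\||L|+1\big\|_2\le2\sqrt{1-W}.
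\]
As $R$ has degree at most two, Eq.~\eqref{eq:hyper} gives $\Var R\le4e^4/500<0.44$. The matrix $M_{ij}=\operatorname{Re}(a_i\overline{a_j})$ is positive semidefinite, with rank at most two and trace $W$. Hence
\[
\Var R=2\sum_{i,j}M_{ij}^2-2\sum_j|a_j|^4\ge W^2-2\max_j|a_j|^2 .
\]
Since $W^2>0.99$, we get $\max_j|a_j|^2>1/4$.
\end{proof}

\begin{theorem}[One-hot data]\label{thm:onehot}
Let $p$ be uniform on $e_1,\dots,e_n$, with $n$ sufficiently large. If $k\le(\ln n)/20$, then $\delta(p,q)>1/2000$ for all $q\in\Q_n(k)$. Conversely, locality $O(\log n)$ suffices for every fixed positive error.
\end{theorem}

\begin{proof}
The converse is Theorem~\ref{thm:linear}(b). For the lower bound, suppose that $\delta(p,q)\le1/2000$. By Markov's inequality, for at least $3/4$ of the strings $z$, the distribution $q_z$ gives mass at least $1-1/500$ to $\{e_1,\dots,e_n\}$. By Lemma~\ref{lem:fkn}, these strings can be divided into sets $A_1,\dots,A_n$ such that $q_z(e_j)\ge1/4$ on $A_j$. The measure $\alpha_j$ of $A_j$ is at most $4q(e_j)$, so
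\[
\sum_j\min\{\alpha_j,1/n\}\ge\sum_j\Big(\frac{\alpha_j}4-\max\{q(e_j)-1/n,0\}\Big)\ge\frac3{16}-\frac1{2000}\ge\frac18 .
\]
Apply Lemma~\ref{lem:cap} to the indicators of the $A_j$, with $K=n$ and $r=\lceil4\ln n\rceil$. Then $\tau\le2/\sqrt n$. Hence there is a merging whose image meets $A_j$ for all $j$ in a set $J$ of size at least $\sqrt n/32$.

Write $P'(w,y)=P(z(w),y)$, and for $j\in J$ choose $w^j$ with $z(w^j)\in A_j$. For suitable complex numbers $c_j$ of modulus one,
\[
\E_y\sum_{j\in J}(-1)^{y_j}\operatorname{Re}\big(c_j\,e^{iP'(w^j,y)}\big)\ge|J|/2 .
\]
For each $y$, the function $P'(\cdot,y)$ is a polynomial of degree at most $k$ in only $r$ bits. Put $D=D(r,k)$. By Lemma~\ref{lem:net}, the vector of real parts is entrywise within $1/4$ of one of at most $(20D)^D$ fixed vectors in $[-1,1]^J$.

The expected maximum of the inner products of a uniform sign vector with $M$ such vectors is at most $\sqrt{2|J|\ln M}$, by the standard sub-Gaussian bound. Thus
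\[
|J|/2\le|J|/4+\sqrt{2|J|D\ln(20D)},
\]
that is, $|J|\le32D\ln(20D)$. But $r\le5\ln n$ gives $D\le(100e)^{(\ln n)/20}\le n^{0.29}$. For large $n$ this contradicts $|J|\ge\sqrt n/32$.
\end{proof}

\subsection{Biased hidden units}

Lemma~\ref{lem:variance} depends on the hidden bits being unbiased. We now show that biases remove the dependence of the locality on $n$, and we determine the dependence on $\varepsilon$ that remains.

The lower bound needs two lemmas on polynomials that are nearly integer-valued. The first is an integer-valued form of the Kindler--Safra theorem~\cite{kindler}. Its inductive proof, and the passage from biased measures to uniform subcubes in the second lemma, follow the approach of Dinur, Filmus and Harsha~\cite{dfh}. We write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

\begin{lemma}\label{lem:round}
Let $F$ be a real polynomial of degree at most $k$ on the uniform cube $\{0,1\}^N$, with $\eta:=\|\langle F\rangle\|_2\le3^{-k}/12$. Then some polynomial $I$ of degree at most $k$ with integer coefficients satisfies $\|F-I\|_2\le\sqrt2\,\eta$.
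\end{lemma}

\begin{proof}
We use induction on $N$, for all $k$ at once. The cases $N=0$ and $k=0$ are immediate. Otherwise, let $F_0,F_1$ be the restrictions of $F$ to $v_N=0,1$. After replacing $v_N$ by $1-v_N$ if necessary, $\|\langle F_0\rangle\|_2\le\eta$. The difference $F_1-F_0$ has degree at most $k-1$, and $\|\langle F_1-F_0\rangle\|_2\le2\eta\le3^{-(k-1)}/12$.

The induction hypothesis gives approximations $I_0$ of $F_0$ and $I'$ of $F_1-F_0$. Put $I=I_0+v_NI'$ and $R=F-I$. Then $\|R\|_2\le3\sqrt2\,\eta\le3^{-k}/\sqrt8$. Pointwise, $R^2\le\langle R\rangle^2+4R^4$ and $\langle R\rangle=\langle F\rangle$. So Eq.~\eqref{eq:hyper} gives
\[
\|R\|_2^2\le\eta^2+4\cdot9^k\|R\|_2^4\le\eta^2+\tfrac12\|R\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:anchor}
Let $v\in\{0,1\}^N$ have independent bits with arbitrary means. Let $F_1,\dots,F_K$ be real polynomials of degree at most $k$ with $\sum_j\E\langle F_j(v)\rangle^2\le2^{-5k-12}$. Let $g(v)\in\Z^K$ be obtained by rounding each $F_j(v)$ to a nearest integer. Then there is $A\in\Z^K$ such that, for all $c\in\Z^K$, $b\in\Z$ and $M\ge2$,
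\[
c\cdot A\not\equiv b\pmod M\quad\Longrightarrow\quad\Pr\big[c\cdot g(v)\not\equiv b\pmod M\big]\ge2^{-k-2}.
\]
\end{lemma}

\begin{proof}
After flipping bits and deleting constant ones, we may assume that the means satisfy $0<\beta_i\le1/2$.

\emph{Step 1: Uniform subcubes.} Given $v$, form a random set $S$ as follows. Include every $i$ with $v_i=1$, and include each other $i$ independently with probability $\beta_i/(1-\beta_i)$. Given $S$, the string $v$ is uniform on the cube $C_S$ of strings supported in $S$.

Let $\eta_{S,j}$ be the $2$-norm of $\langle F_j\rangle$ on $C_S$. If $\eta_{S,j}\le3^{-k}/12$, let $I_{S,j}$ be the polynomial given by Lemma~\ref{lem:round} on $C_S$. It differs from $g_j$ only where $|F_j-I_{S,j}|\ge1/2$, hence on a fraction at most $8\eta_{S,j}^2$ of $C_S$. Otherwise put $I_{S,j}=0$. In both cases the fraction of disagreement is at most $144\cdot9^k\eta_{S,j}^2$. For $I_S=(I_{S,j})_j$ we obtain
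\[
\gamma:=\Pr[I_S(v)\ne g(v)]\le144\cdot9^k\cdot2^{-5k-12}\le3^{-k}/16 .
\]

\emph{Step 2: The constant terms agree.} Form $S'$ from $(v,S)$ by independently redrawing the membership of each $i$ with probability $1/2$, using the same rule given $v_i$. Then $(v,S')$ has the same law as $(v,S)$. Moreover,
\[
\Pr[v_i=1,\ i\in S\cap S']=\beta_i,\qquad \beta_i/2\le\Pr[v_i=0,\ i\in S\cap S']\le\beta_i .
\]
Given $S$ and $S'$, the string $v$ therefore lies in $C_{S\cap S'}$, and its free bits are independent with means in $[1/2,2/3]$. If $I_S(0)\ne I_{S'}(0)$, the Schwartz--Zippel bound shows that $I_S(v)\ne I_{S'}(v)$ with conditional probability at least $3^{-k}$. Hence
\[
\Pr[I_S(0)\ne I_{S'}(0)]\le2\cdot3^k\gamma\le1/8 .
\]

If $\beta_i=1/2$, then $i$ always lies in both sets. Otherwise, the indicators of $i\in S$ and $i\in S'$ have correlation $1-1/(4(1-\beta_i))\in[1/2,3/4]$. These pairs are independent for different $i$. Expanding in the orthonormal product basis, we get $\E(\phi(S)-\phi(S'))^2\ge\frac12\Var\phi(S)$ for every real function $\phi$. Summing over the indicators of the possible values of $I_S(0)$ gives
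\[
1-\sum_{A}\Pr[I_S(0)=A]^2\le4\Pr[I_S(0)\ne I_{S'}(0)]\le1/2 .
\]
So there is an $A$ with $\Pr[I_S(0)=A]\ge1/2$.

\emph{Step 3: Conclusion.} Suppose that $c\cdot A\not\equiv b$ modulo $M$. Whenever $I_S(0)=A$, the polynomial $c\cdot I_S-b$ is nonzero modulo $M$, so it is nonzero on a fraction at least $2^{-k}$ of $C_S$. The probability in the lemma is thus at least $2^{-k-1}-\gamma\ge2^{-k-2}$.
\end{proof}

\begin{theorem}[Universality with biased hidden units]\label{thm:biased}
The following hold.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon<1$ and $s=\lceil\log_2(2(1+\ln(2/\varepsilon))/\varepsilon)\rceil$. Every $K$-sparse distribution is within distance $\varepsilon$ of the output of a $(2s+2)$-local circuit with at most $(s+1)K$ biased hidden qubits.
\item[(b)] Let $k\ge1$ and $n\ge(k+1)2^{3k+4}$. There is an explicit distribution on $\{0,1\}^n$ at distance more than $2^{-10k-16}$ from the output of every $k$-local circuit with biased hidden qubits.
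\end{enumerate}
Consequently, $\kappa_{\rm b}(n,\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $n\ge1/\varepsilon$.
\end{theorem}

\begin{proof}
(a) List the support as $x^1,x^2,\dots$ and put $T_i=\sum_{j\ge i}p(x^j)$. Let $L$ be the last index with $T_L>\varepsilon/2$. Take hidden bits $u_1,\dots,u_L$ with means $\beta_i=p(x^i)/T_i$, and call $i$ active if $u_i=1$.

Since $\prod_{j<i}(1-\beta_j)=T_i$, the first active index is $i$ with probability $p(x^i)$. No index is active with probability $T_{L+1}\le\varepsilon/2$. The expected number of active indices is
\[
\sum_{i\le L}\beta_i\le1-\sum_{i<L}\ln(1-\beta_i)=1+\ln(1/T_L)\le1+\ln(2/\varepsilon).
\]

We suppress the later active indices with Razborov's random parities~\cite{razborov}. Take unbiased hidden bits $a_{tj}$ for $t\le s$ and $j\le L$, and put
\[
\chi_i=u_i\prod_{t=1}^s\Big(1+\sum_{j<i}a_{tj}u_j\Big).
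\]
This polynomial has degree at most $2s+1$. It equals $0$ at inactive indices and $1$ at the first active index. Given $u$, at each later active index it is odd with probability $2^{-s}$. Hence the probability that some later $\chi_i$ is odd is at most $2^{-s}(1+\ln(2/\varepsilon))\le\varepsilon/2$. So $h=\sum_i\chi_ix^i$ modulo $2$ has distribution within $\varepsilon$ of $p$, and Eq.~\eqref{eq:classical} gives the circuit.

(b) Put $K=2^{3k+4}$ and $\varepsilon=2^{-10k-16}$. Choose disjoint blocks $B_1,\dots,B_K\subseteq[n]$ of size $k+1$, and let $p$ be uniform on their indicator strings. Suppose that a $k$-local biased circuit has output $q$ with $\delta(p,q)\le\varepsilon$.

Write $v=(z,y)$ and $v\oplus a=(z,y\oplus a)$. All norms below refer to the product law of $v$, which is invariant under these shifts. Put $\Delta_a(v)=(P(v\oplus a)-P(v))/(2\pi)$. By Eq.~\eqref{eq:correlator}, $\Pr_q[a\cdot x\text{ odd}]=\E\sin^2(\pi\Delta_a)$. Since $|\sin\pi t|\ge2\langle t\rangle$,
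\begin{equation}\label{eq:parity}
4\,\E\langle\Delta_a\rangle^2\le\Pr_q[a\cdot x\text{ odd}],\qquad
4\,\E\langle\Delta_a-\tfrac12\rangle^2\le\Pr_q[a\cdot x\text{ even}].
\end{equation}

Let $a_j$ be the unit string at the first position of $B_j$, and define
\[
G_j(v)=\Delta_{a_j}(v\oplus a_1\oplus\dots\oplus a_{j-1}).
\]
These polynomials have degree at most $k$, and their sum telescopes to $\Delta_{a_1\oplus\dots\oplus a_K}$. Under $p$, each $a_j\cdot x$ is odd with probability $1/K$, and $(a_1\oplus\dots\oplus a_K)\cdot x$ is always odd. So Eq.~\eqref{eq:parity} gives
\begin{equation}\label{eq:rare}
\E\langle G_j\rangle^2\le\frac{1/K+\varepsilon}4\le\frac1{2K},\qquad
\Big\|\Big\langle\sum_jG_j-\tfrac12\Big\rangle\Big\|_2\le\frac{\sqrt\varepsilon}2 .
\end{equation}

Next, since $\deg P\le k<|B_j|$, the sum of $(-1)^{|a|}P(v\oplus a)$ over all $a$ supported in $B_j$ is zero. Separating even and odd $a$, this says
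\[
2^k\Delta_{a_j}(v)=\sum_{a\subseteq B_j,\ |a|\text{ even}}\big(\Delta_a(v)-\Delta_a(v\oplus a_j)\big).
\]
For each of the $2^k$ strings $a$ in this sum, $a\cdot x$ is always even under $p$, so $\|\langle\Delta_a\rangle\|_2\le\sqrt\varepsilon/2$. Hence the polynomials $F_j=2^kG_j$ satisfy $\|\langle F_j\rangle\|_2\le2^k\sqrt\varepsilon$. As $K4^k\varepsilon=2^{-5k-12}$, Lemma~\ref{lem:anchor} applies to them. Let $g$ and $A$ be as in that lemma, and read all congruences modulo $2^k$.

If $g_j\not\equiv0$, then $\langle G_j\rangle\ge2^{-k-1}$. By Eq.~\eqref{eq:rare}, this has probability at most $2\cdot4^k/K=2^{-k-3}$. Lemma~\ref{lem:anchor} therefore forces $A_j\equiv0$ for every $j$.

On the other hand, the distance from $\sum_jg_j-2^{k-1}$ to $2^k\Z$ has $2$-norm at most
\[
K2^k\sqrt\varepsilon+2^{k-1}\sqrt\varepsilon\le K2^{k+1}\sqrt\varepsilon .
\]
Thus $\sum_jg_j\not\equiv2^{k-1}$ has probability at most $K^24^{k+1}\varepsilon=2^{-2k-6}$. Lemma~\ref{lem:anchor} now forces $\sum_jA_j\equiv2^{k-1}$, which is a contradiction.

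For the final statement, use (a) with $K=2^n$ and (b) with $k=\lfloor(\log_2(1/\varepsilon)-16)/10\rfloor$.
\end{proof}

\subsection{Remark on optimality}

Theorems~\ref{thm:linear}, \ref{thm:onehot} and~\ref{thm:biased} are tight up to constant factors in the locality. We have not determined these constants. In particular, we do not know whether $\kappa(n,\varepsilon)/n$ tends to $1/2$ for small fixed $\varepsilon$. We also do not know whether the quadratic dependence on $n$ in Theorem~\ref{thm:saturation} is necessary. Our procedure ignores the angles of the circuit, and one that optimizes them again might keep fewer hidden qubits.

\section{Discussion}\label{s:discussion}

Hidden units play different roles in IQP-QCBMs and in Boltzmann machines. In an RBM they can replace interactions of any order. In a standard IQP circuit they cannot, even approximately: at fixed error, everything they offer is already available with $O(n^2)$ of them, and only larger gates enlarge the model further. This also bears on the concern about overfitting raised in Ref.~\cite{note}. By Corollary~\ref{cor:learning}, at fixed locality the model can be learned from polynomially many samples with no limit on the hidden layer. That statement is statistical, and we do not claim an efficient learning algorithm.

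Theorem~\ref{thm:biased} restores much of the analogy at the cost of one single-qubit rotation per hidden qubit. Nonuniform input states have been considered before, in fractional IQP circuits~\cite{bako} and as general ancilla states for weighted mixtures~\cite{lee}. Our result shows that product states on the hidden register alone lower the required locality from $\Theta(n)$ to $\Theta(\log(1/\varepsilon))$, while every correlator remains classically estimable through Eq.~\eqref{eq:correlator}.

Our bounds are asymptotic and concern total variation distance, so they do not prevent a small training loss based on low-order correlators. Universality also still costs exponentially many parameters. For sparse targets such as one-hot data, however, the biased construction has polynomial size at every fixed error. This makes trainable hidden biases a natural addition to test in practice.

\end{document}
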